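# Computational Limits of Direct Bias-Correction Term Estimation under a Misspecified Logistic Model

Claude

*Autonomous unpublished manuscript*

## Abstract

This study asks how accurately the bias-correction term (Riesz representer) of the average treatment effect (ATE) can be estimated in polynomial time when a logistic propensity model is only approximately correct. We assume $p$ bounded features, $\ell_1$-bounded coefficients, bounded outcomes, and true and modeled propensity scores in $[\eta,1-\eta]$. We write $L=\log((1-\eta)/\eta)$.

An estimator has approximation factor $A$ if its squared $L_2$ error is at most $A$ times that of the best logistic model, plus an arbitrarily small term. Direct estimation with the squared loss has factor one, covariate balancing with the tailored loss has factor of order $1/\eta$, and maximum likelihood has factor of order $1/\eta^2$.

For every odd $t\le L/10$, we prove that the best factor attainable by statistical query algorithms of cost $O(p^t)$ is
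$$\frac1\eta\left(\frac{\Theta(t)}{L}\right)^t,$$
with absolute constants. The upper bound is attained by balancing polynomials within strata of the fitted propensity score. The lower bound also applies to the doubly robust error bound for the ATE itself, however the outcomes are used. If sparse parity is hard at every constant noise rate, then for small $\eta$ no polynomial-time algorithm of any kind improves on $1/\eta$ by more than a power of $L$.

## 1 Introduction

Kato (2025) estimates the bias-correction term of the ATE by minimizing a Bregman divergence. For a logistic propensity model, that framework offers two natural losses. The squared loss targets the $L_2$ error that governs the bias of the ATE estimator. The tailored loss of Zhao (2019) targets a different divergence, but it is convex and balances the covariates automatically. We determine how much of the statistical advantage of the squared loss an efficient algorithm can recover.

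### 1.1 ATE estimation with an approximate propensity model

We observe i.i.d. copies of $(X,D,Y)\sim P_0$. Here $X\in[-1,1]^p$ is a vector of features, such as basis functions of the covariates. The treatment is $D\in\{0,1\}$, and the outcome is $Y=Y(D)\in[0,1]$. Let $e_0(X)=P_0(D=1\mid X)$ and $\mu_0(D,X)=\mathbb E[Y\mid D,X]$. The following assumption holds throughout.

**Assumption 1.1.** The potential outcomes $(Y(1),Y(0))$ are independent of $D$ given $X$. Moreover, $\eta\le e_0(X)\le1-\eta$ for a known $\eta\in(0,1/30]$.

The ATE is then $\tau_0=\mathbb E[\mu_0(1,X)-\mu_0(0,X)]$. We write $\|f\|^2=\mathbb E[f(D,X)^2]$, $\sigma(u)=1/(1+\mathrm e^{-u})$, and $L=\log((1-\eta)/\eta)>3$.

**Bias-correction term.** For a candidate propensity score $e$, let
$$h_e(D,X)=\frac{D}{e(X)}-\frac{1-D}{1-e(X)},\qquad h_0=h_{e_0}.$$
Given a function $h$ and a pilot outcome regression $\bar\mu$, the augmented inverse probability weighting (AIPW) estimator averages the score
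$$h(D,X)\big(Y-\bar\mu(D,X)\big)+\bar\mu(1,X)-\bar\mu(0,X).$$
Its bias satisfies
$$\big|\mathbb E[(h-h_0)(\mu_0-\bar\mu)]\big|\le\|h-h_0\|\,\|\bar\mu-\mu_0\|.\tag{1}$$
This product appears in the rate condition of Kato (2025, Section 5).

**Logistic model.** Let $h_\beta$ be the bias-correction term of the propensity score $\sigma(\beta^\top X)$. We do not assume that this model is correct. For $R\ge1$, its approximation error is
$$\mathrm{opt}=\inf_{\beta\in\mathcal B}\|h_\beta-h_0\|^2,\qquad \mathcal B=\{\beta:\ \|\beta\|_1\le R,\ |\beta^\top X|\le L\text{ a.s.}\}.$$
The second constraint requires the competing model to satisfy the same overlap condition as $e_0$.

Riesz regression (Chernozhukov et al., 2021) minimizes an empirical version of $\|h_\beta-h_0\|^2$, so its error approaches $\mathrm{opt}$. Its Bregman extension is developed further by Hines and Miles (2025) and Kato (2026). Under a logistic model, however, the squared loss is not convex in $\beta$. We therefore ask which multiples of $\mathrm{opt}$ can be guaranteed with a given amount of computation.

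### 1.2 Our contributions

This study makes three contributions: (i) an estimator that improves on the tailored loss by any fixed power of $L$ in polynomial time; (ii) a matching lower bound for statistical query (SQ) algorithms; and (iii) a conditional lower bound for all polynomial-time algorithms. Table 1 summarizes the results.

**Table 1.** Worst-case approximation factors.

| Method | Factor | Computation |
|---|---|---|
| Maximum likelihood | $\Theta(\eta^{-2})$ | convex |
| Tailored loss | $\Theta(\eta^{-1})$ | convex |
| Degree-$t$ balancing within strata, odd $t\le L/10$ | $\eta^{-1}(\Theta(t)/L)^t$ | SQ cost $O(p^t)$, and optimal at that cost |
| Squared loss | at most $1$ | not polynomial time under Assumption 4.1 |

Our first contribution is Theorem 3.1. The closest earlier guarantees compare a convex loss with the squared loss pointwise. Tan (2020) shows in this way that a balancing loss controls the relative error of a misspecified propensity score. Gollakota et al. (2023) obtain the ratio of the two Lipschitz constants as the factor for a bi-Lipschitz link. Here such comparisons give $1/\eta$.

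To improve on this factor, we use the multicalibration iteration of Hébert-Johnson et al. (2018). Gopalan et al. (2022a, 2022b) connect multicalibration to loss minimization and to importance weights, and checking balance within strata goes back to Rosenbaum and Rubin (1984). Our addition is a polynomial inequality that converts degree-$t$ balance into the optimal factor.

Our second contribution is Theorem 4.1. We plant a distribution with uniform low-order marginals on hidden coordinates, as in Feldman et al. (2015), and use the Fourier argument of Blum et al. (1994). The planted distribution has a large atom. Such distributions are studied by Peled et al. (2011). The new step is to turn the atom into a rarely treated subgroup that a logistic model describes exactly, and to choose outcomes that do not reveal it.

Our third contribution is Theorem 4.3, a reduction from sparse parity with noise. Lifting noisy parities through an approximating polynomial follows Daniely (2016). Our reduction must also produce a propensity score of order $\eta$ and match it accurately.

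Related trade-offs between time and approximation are known for large-margin classification (Birnbaum and Shalev-Shwartz, 2012; Daniely et al., 2014). Diakonikolas et al. (2022) rule out constant factors for single neurons under the ordinary squared loss. In causal inference, Jin and Syrgkanis (2024) show that a product of nuisance errors as in (1) is statistically unavoidable when the nuisance estimates are black boxes. To our knowledge, no earlier work bounds from below the factor that efficient algorithms can attain for the bias-correction term or the ATE.

## 2 Approximation factors of Bregman divergence minimization

### 2.1 Approximation factor and computational cost

Fix $\eta$. An estimator receives $p$, $R$, and an accuracy $\varepsilon\in(0,1)$. Its sample size may depend on these parameters.

**Definition 2.1.** An estimator $\widehat h$ has *factor $A$* if, for all $p,R,\varepsilon$ and $P_0$, with probability at least $9/10$,
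$$\|\widehat h-h_0\|^2\le A\cdot\mathrm{opt}+\varepsilon.$$
An ATE estimator $\widehat\tau$ also receives a pilot $\bar\mu$ with values in $[0,1]$. It has *factor $A$* if, for all inputs and $P_0$, with probability at least $2/3$,
$$(\widehat\tau-\tau_0)^2\le A\cdot\mathrm{opt}\cdot\|\bar\mu-\mu_0\|^2+\varepsilon.\tag{2}$$

We do not require $\widehat h$ to be logistic or $\widehat\tau$ to be an AIPW estimator. Running times count arithmetic operations and coin tosses, and they include the time to evaluate $\widehat h$.

**Definition 2.2 (Statistical queries; Kearns, 1998).** An SQ estimator is a possibly randomized algorithm that adaptively chooses at most $N$ functions $\phi(X,D,Y)\in[-1,1]$. For each one, it receives an arbitrary number within $\zeta$ of $\mathbb E[\phi]$. It has no other access to $P_0$. Its *cost* is $N/\zeta^2$.

Up to a logarithm, the cost is the number of function evaluations used when the queries are answered by sample means. The model covers gradient descent with approximate population gradients, whether or not the objective is convex.

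**Lemma 2.1.** An estimator of $h_0$ with factor $A$, run at accuracy $\varepsilon/2$, yields an ATE estimator with factor $A$. This takes one more query of tolerance $\eta^2\varepsilon/20$, or $O(\eta^{-4}\varepsilon^{-2})$ more observations.

The proof is in Appendix A. We therefore prove upper bounds for $h_0$ and lower bounds for the ATE. Each bound then holds for both problems.

### 2.2 Squared loss, tailored loss, and likelihood

For a logit $u\in[-L,L]$, let $h_u(1)=1+\mathrm e^{-u}$ and $h_u(0)=-1-\mathrm e^u$. Up to additive constants, the squared and tailored losses of Kato (2025) and the logistic likelihood loss are
$$
\begin{aligned}
\mathrm{SL}(u,D)&=h_u(D)^2-2h_u(1)+2h_u(0),\\
\mathrm{TL}(u,D)&=D(\mathrm e^{-u}-u)+(1-D)(\mathrm e^u+u),\\
\mathrm{ML}(u,D)&=\log(1+\mathrm e^u)-Du.
\end{aligned}
$$
Outside $[-L,L]$, we extend SL by constants, and TL and ML by their tangent lines. Each estimator minimizes its empirical loss over $\|\beta\|_1\le R$ and reports the logit $\widehat\beta^\top x$ clipped to $[-L,L]$.

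The TL and ML problems are convex and Lipschitz, so they can be solved to additive accuracy in polynomial time. Since $\partial_u\mathrm{TL}=-h_u(D)$, an interior TL minimizer satisfies the balancing condition $\sum_i\widehat h(D_i,X_i)X_i=0$.

**Proposition 2.2.** With $\mathrm{poly}(R,1/\eta,1/\varepsilon)\log(2p)$ observations, the SL, TL, and ML estimators of $h_0$ have factors $1$, $1/\eta$, and $1/(4\eta^2)$, respectively. The last two are tight up to absolute constants, even for $p=1$.

The proof, in Appendix B, uses standard comparisons of losses. The proposition serves as our baseline.

## 3 Covariate balancing within strata

Let $\mathcal M_t$ be the set of monomials in $X$ of degree at most $t$. For $\alpha\in(0,1/2)$, let $\mathcal V$ consist of $\lceil\alpha^{-2}\rceil+1$ equally spaced points from $\eta$ to $1-\eta$. For a score $e$ with values in $\mathcal V$, define
$$I(v,f)=\mathbb E\big[\mathbb 1[e(X)=v]\,(D-v)f(X)\big],\qquad v\in\mathcal V,\ f\in\mathcal M_t.$$
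On the stratum $\{e(X)=v\}$, we have $D-v=v(1-v)h_e(D,X)$. Thus $I(v,f)$ measures the weighted imbalance of $f$ between treated and control units in that stratum.

Start from $e\equiv\eta$ and repeat the following steps.

1. Obtain estimates $\widehat I(v,f)$ of all $I(v,f)$, each with error at most $\alpha^3/3$.
2. If $\sum_v|\widehat I(v,f)|\le3\alpha$ for every $f\in\mathcal M_t$, return $\widehat h=h_e$.
3. Otherwise, choose a violating $f$ and set $s_v=\operatorname{sign}\widehat I(v,f)$. Replace $e(x)$ by a point of $\mathcal V$ nearest to $e(x)+\alpha s_{e(x)}f(x)$.

**Theorem 3.1 (Upper bound).** Let $t\ge1$ be odd, and set $\alpha=\varepsilon\eta^3/(2^{t+6}(R+L)^t)$. This estimator has factor
$$A_t=\frac1\eta\left(\frac{272\,t}{L}\right)^t$$
and SQ cost at most $27\alpha^{-10}(p+1)^t$. It can be implemented with $\alpha^{-O(1)}\log(2p)$ observations in time $\alpha^{-O(1)}(p+1)^t\log(2p)$.

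The proof is in Appendix C. For fixed $t$, the time is polynomial in $p$, $R$, $1/\eta$, and $1/\varepsilon$. Already at $t=1$, balancing within strata gains a factor of order $L$ over the tailored loss.

## 4 Lower bound analysis

### 4.1 Statistical query estimators

**Theorem 4.1 (SQ lower bound).** Let $t$ be an integer with $1\le t\le L/10$, and let $p\ge324L^4$. Set $R=L$, $\varepsilon=\eta^2/16$, and $\bar\mu=0$. Suppose that, for every $P_0$, an SQ estimator satisfies (2) with probability at least $2/3$, where
$$A\le\frac1\eta\left(\frac{10^{-6}\,t}{L}\right)^t.$$
Then its cost is at least
$$\frac13\left(\frac{p}{81L^4}\right)^{t+1}.$$

The proof is in Appendix D. The hard distributions have binary features and outcomes, and the logistic model uses main effects only.

The construction hides a subgroup of mass about $m$ whose propensity score is about $\eta$. Overlooking it costs about $m/\eta$ in squared error. We perturb the rest of the population so that the subgroup leaves no trace in any moment of degree at most $t$. This perturbation adds little to $\mathrm{opt}$, because it occurs where the weights are moderate.

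Theorems 3.1 and 4.1, together with Lemma 2.1, give the following characterization.

**Corollary 4.2 (Optimal factor).** Let $A_t^*(\eta)$ be the infimum of the factors of SQ estimators whose cost is $O(p^t)$ for each fixed $R$ and $\varepsilon$. For both $h_0$ and the ATE, and for every odd $t\le L/10$,
$$\frac1\eta\left(\frac{10^{-6}\,t}{L}\right)^t\le A_t^*(\eta)\le\frac1\eta\left(\frac{272\,t}{L}\right)^t.$$
The same bounds hold with cost $o(p^{t+1})$ in place of $O(p^t)$.

For fixed odd $t$, this gives $A_t^*(\eta)\asymp\eta^{-1}L^{-t}$. Taking $t$ to be a small multiple of $L$ in Theorem 4.1 shows that a factor $\eta^{-1+\gamma}$, for any fixed $\gamma>0$, requires cost $p^{\Omega_\gamma(\log(1/\eta))}$ when $\eta$ is small and $p$ is large.

### 4.2 General polynomial-time estimators

In the sparse parity problem, one observes i.i.d. pairs $(\xi,B)$ with $\xi$ uniform on $\{\pm1\}^K$. Under the null, $B$ is an independent uniform sign. Under the alternative, $B$ equals $\prod_{j\in S}\xi_j$ for an unknown set $S$ of size $k$, flipped independently with probability $\nu$.

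**Assumption 4.1 (Sparse parity with noise).** There are constants $\kappa>0$ and $k_0$ with the following property. For every fixed $k\ge k_0$ and $\nu\in(0,1/2)$, no randomized algorithm with running time $O(K^{\kappa k})$ is correct with probability at least $2/3$ under the null and under every alternative, for all large $K$.

Here $\kappa$ does not depend on $\nu$. The algorithms of Grigorescu et al. (2011) and Valiant (2015) take time $K^{\Omega(k)}$ however small the constant noise rate is.

**Theorem 4.3 (Polynomial-time lower bound).** Suppose that Assumption 4.1 holds. For every $a\ge1$, there are $C_a,\eta_a>0$ such that the following holds for each fixed $\eta\le\eta_a$. No ATE estimator whose running time is $O(p^a)$ for each fixed $R$ and $\varepsilon$ has factor $\eta^{-1}L^{-C_a}$.

The proof is in Appendix E. By Theorem 3.1, the exponent $C_a$ must grow with $a$.

### 4.3 Comparison with direct estimation

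Under Assumption 4.1, the empirical SL objective of Section 2.2 cannot be minimized to additive accuracy $\varepsilon$ in time polynomial in the sample size, $p$, $R$, $1/\eta$, and $1/\varepsilon$. Otherwise, Proposition 2.2 and Lemma 2.1 would give factor one, contradicting Theorem 4.3. Under the same assumption, the tailored loss is optimal among polynomial-time methods up to powers of $L$.

These conclusions do not require severe misspecification. Draw from a hard distribution with probability $\theta$, and otherwise set $X=0$, $Y=0$, and $D\sim\mathrm{Bernoulli}(1/2)$. This multiplies $\mathrm{opt}$, $\|\mu_0\|^2$, and $\tau_0$ by $\theta$. Both lower bound proofs then apply with $\theta^2\varepsilon$ in place of $\varepsilon$.

Our bounds are worst-case statements about the $L_2$ errors in (1). They do not conflict with the statistical bounds of Kato (2025), which take an exact minimizer as given. For models in which $h$ itself is linear in the parameter, the squared loss is convex, and our lower bounds do not apply to that benchmark.

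## 5 Conclusion

This study quantified the computational price of directly estimating the bias-correction term under a misspecified logistic model. In the SQ model, cost $O(p^t)$ improves the factor of automatic covariate balancing by exactly the order $\log^t(1/\eta)$ for each fixed odd $t$. Under the sparse parity assumption, no polynomial-time method gains more than a power of $\log(1/\eta)$. For fixed even $t$, our SQ bounds differ by one factor of $\log(1/\eta)$, and we leave that case open.

## A Preliminary

### A.1 Conditional squared error

Define
$$\ell(a,b)=a\left(\frac1b-\frac1a\right)^2+(1-a)\left(\frac1{1-b}-\frac1{1-a}\right)^2,$$
so that $\|h_e-h_0\|^2=\mathbb E[\ell(e_0(X),e(X))]$. If $a=\sigma(u_0)$, then
$$\ell(a,\sigma(u))=a(\mathrm e^{-u}-\mathrm e^{-u_0})^2+(1-a)(\mathrm e^u-\mathrm e^{u_0})^2.$$
For $a\in[1/4,3/4]$, all four exponentials lie in $(0,3\mathrm e^{|u|}]$. Hence
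$$\ell(a,\sigma(u))\le9\mathrm e^{2|u|}\qquad\text{for }a\in[1/4,3/4].\tag{3}$$

In the lower bounds, we specify only the law of $(X,D,Y)$ with binary $Y$. It extends to an unconfounded model by drawing $Y(d)\sim\mathrm{Bernoulli}(\mu_0(d,X))$ independently of $D$ given $X$.

### A.2 Low-degree polynomials

**Proposition A.1 (O'Donnell, 2014, Theorem 9.22).** Let $U$ be the uniform distribution on $\{\pm1\}^k$. Every polynomial $f$ of degree at most $t$ satisfies $(\mathbb E_Uf^2)^{1/2}\le\mathrm e^t\,\mathbb E_U|f|$.

### A.3 Proof of Lemma 2.1

Truncate $\widehat h$ to $[-1/\eta,1/\eta]$, which cannot increase its error. The AIPW score and its bias $b$ are then both bounded by $2/\eta$ in absolute value. By (1), with probability at least $9/10$,
$$b^2\le A\cdot\mathrm{opt}\cdot\|\bar\mu-\mu_0\|^2+\varepsilon/2.$$
Estimate the mean of the score to within $\eta\varepsilon/10$. One query of the stated tolerance suffices. Alternatively, by Hoeffding's inequality, the stated number of fresh observations suffices with probability $9/10$. Finally, $(|b|+\eta\varepsilon/10)^2\le b^2+\varepsilon/2$. ∎

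## B Proof of Proposition 2.2

### B.1 Upper bounds

Let $j\in\{\mathrm{SL},\mathrm{TL},\mathrm{ML}\}$. By differentiation, the conditional excess loss of reporting $b$ when the propensity score is $a$ equals
$$d_j(a,b)=\int_a^b(z-a)\,\omega_j(z)\,\mathrm dz.$$
With $V=z(1-z)$, the weights are
$$\omega_{\mathrm{SL}}=2(1-3V)V^{-3},\qquad\omega_{\mathrm{TL}}=V^{-2},\qquad\omega_{\mathrm{ML}}=V^{-1}.$$
Moreover, $d_{\mathrm{SL}}=\ell$. Both $\omega_{\mathrm{SL}}/\omega_{\mathrm{TL}}$ and $\omega_{\mathrm{SL}}/\omega_{\mathrm{ML}}$ decrease in $V\in[\eta(1-\eta),1/4]$. Therefore, on $[\eta,1-\eta]^2$,
$$2d_{\mathrm{TL}}\le\ell\le2\eta^{-1}d_{\mathrm{TL}},\qquad 8d_{\mathrm{ML}}\le\ell\le2\eta^{-2}d_{\mathrm{ML}}.\tag{4}$$

Each extended loss is $O(\eta^{-2})$-Lipschitz in $u$. The class $\{\beta^\top x:\|\beta\|_1\le R\}$ has Rademacher complexity at most $R\sqrt{2\log(2p)/n}$. Symmetrization and contraction (Bartlett and Mendelson, 2002), followed by Markov's inequality, bound the excess risk of the empirical minimizer by
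$$\varepsilon'=O\big(R\eta^{-2}\sqrt{\log(2p)/n}\big)$$
with probability $9/10$. Any optimization error is added to $\varepsilon'$.

Clipping does not increase the conditional risk, because the true logit lies in $[-L,L]$. Thus the reported score $\widehat e$ satisfies
$$\mathbb E\,d_j(e_0,\widehat e)\le\mathbb E\,d_j(e_0,\sigma(\beta^\top X))+\varepsilon'\qquad\text{for all }\beta\in\mathcal B.$$
Applying (4) on both sides and taking $\varepsilon'\le\eta^2\varepsilon/2$ gives the three factors.

### B.2 Tightness

Fix $j\in\{\mathrm{TL},\mathrm{ML}\}$. Let $R=L$, $\beta^*=L-1$, $x_1=-1$, and $x_2=-1/(L-1)$. Put
$$b_i=\sigma(\beta^*x_i),\qquad g_i=b_i(1-b_i)x_i,\qquad\rho_i=\omega_{\mathrm{SL}}(b_i)/\omega_j(b_i).$$
Let $P_0(X=x_i)=c/(\omega_j(b_i)g_i^2)$, where $c$ is the normalizing constant. For small $\delta>0$, set $e_0(x_1)=b_1+\delta g_1$ and $e_0(x_2)=b_2-\delta g_2$.

The derivative of the population loss at $\beta^*$ is $c(-\delta+\delta)=0$. This loss is convex, and strictly convex near $\beta^*$, so the estimator converges to $\beta^*$. For fixed $z$, a Taylor expansion gives
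$$\|h_{\beta^*+\delta z}-h_0\|^2=\frac{c\delta^2}{2}\big(\rho_1(z-1)^2+\rho_2(z+1)^2\big)+o(\delta^2).$$
Compare $z=0$ with the minimizing $z$, and let $\varepsilon\to0$ and then $\delta\to0$. Any valid factor is at least
$$\frac{(\rho_1+\rho_2)^2}{4\rho_1\rho_2}\ge\frac{\rho_1}{4\rho_2}.$$
Since $b_1\le\mathrm e\eta$ and $b_2=\sigma(-1)$, this is $\Omega(\eta^{-1})$ for TL and $\Omega(\eta^{-2})$ for ML. ∎

## C Proof of Theorem 3.1

We derive the theorem from the following lemma, which is proved in Appendix C.2.

**Lemma C.1.** Let $t$ be odd. For each $v\in[\eta,1-\eta]$, there is a polynomial $q_v(u)=\sum_{j=0}^tc_{v,j}u^j$ such that
$$\ell(a,v)\le A_t\,\ell(a,\sigma(u))+(a-v)q_v(u)\qquad\text{for all }a\in(0,1),\ |u|\le L.\tag{5}$$
Its coefficients satisfy $\sum_jR^j\sup_v|c_{v,j}|\le2^{t+4}\eta^{-3}(R+L)^t$.

### C.1 Analysis of the algorithm

Since $|\mathcal V|\le3\alpha^{-2}$, we have $\sum_v|\widehat I(v,f)-I(v,f)|\le\alpha$ for every $f$.

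**Termination.** At an update, $\sum_vs_vI(v,f)\ge2\alpha$. Since $\mathbb E[D\mid X]=e_0$ and $|f|\le1$,
$$\mathbb E(e+\alpha s_ef-e_0)^2\le\mathbb E(e-e_0)^2-4\alpha^2+\alpha^2.$$
Rounding to $\mathcal V$ amounts to clipping to $[\eta,1-\eta]$ and then moving by at most $\alpha^2/2$. Clipping does not increase the squared error, and the move increases it by at most $\alpha^2$. Each update therefore lowers $\mathbb E(e-e_0)^2\in[0,1]$ by at least $2\alpha^2$. Hence there are at most $\alpha^{-2}$ rounds.

**Cost.** Each round makes at most $3\alpha^{-2}(p+1)^t$ queries of tolerance $\alpha^3/3$, which gives the stated cost. By Hoeffding's inequality, a fresh batch of $\alpha^{-O(1)}\log(2p)$ observations per round answers all queries correctly with probability $9/10$. The score $e$ is evaluated by replaying the stored updates. This gives the sample size and running time.

**Accuracy.** At termination, $\sum_v|I(v,f)|\le4\alpha$ for every $f\in\mathcal M_t$. Fix $\beta\in\mathcal B$. The absolute coefficients of the monomials in $(\beta^\top X)^j$ sum to at most $R^j$. Consequently,
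$$\big|\mathbb E[(e_0(X)-e(X))\,q_{e(X)}(\beta^\top X)]\big|\le4\alpha\sum_jR^j\sup_v|c_{v,j}|\le\varepsilon.$$
Apply (5) with $(a,v,u)=(e_0(X),e(X),\beta^\top X)$ and take expectations. This gives $\|h_e-h_0\|^2\le A_t\|h_\beta-h_0\|^2+\varepsilon$. Taking the infimum over $\beta$ completes the proof. ∎

### C.2 Proof of Lemma C.1

Since $\ell(a,b)=\ell(1-a,1-b)$, it suffices to treat $v\le1/2$. For $v>1/2$, we then set $q_v(u)=-q_{1-v}(-u)$.

**Step 1: Change of variables.** Write $v=\sigma(-w)$ with $w\in[0,L]$. Put
$$x=\frac{a\,\mathrm e^w}{1-a},\qquad\Delta=u+w,\qquad y=\mathrm e^\Delta,\qquad s=\mathrm e^{-3w},\qquad\lambda=L-w.$$
Then $-\lambda\le\Delta\le L+w$. Define
$$\Lambda(x,y)=(x-y)^2\left(\frac1{xy^2}+s\right).$$
Direct substitution gives
$$\ell(a,\sigma(u))=(1-a)\mathrm e^w\Lambda(x,y),\qquad a-v=(1-a)(1-v)\mathrm e^{-w}(x-1).$$
We take $q_v(u)=\mathrm e^{2w}Q(u+w)/(1-v)$ for a polynomial $Q$ chosen below. Then (5) becomes
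$$\Lambda(x,1)\le A_t\Lambda(x,y)+(x-1)Q(\Delta).\tag{6}$$

**Step 2: Basic inequalities.** Write $\delta=|\Delta|$ and $\delta_1=\min(\delta,1)$. Note that $\delta_1/2\le1-\mathrm e^{-\delta}\le\delta_1$.

Apply $z_1^2\le(z_1-z_2)^2+2z_1z_2$ to the pair $(1-1/x,\,1-1/y)$ with weight $x$, and to the pair $(x-1,\,y-1)$ with weight $s$. Adding the results gives
$$\Lambda(x,1)\le\Lambda(x,y)+(x-1)Q_0,\qquad Q_0=2(y-1)(1/y+s).\tag{7}$$
If $\Delta<0$, then $\delta\le\lambda$ and $|Q_0|=2(1-\mathrm e^{-\delta})(\mathrm e^\delta+s)$. If $\Delta\ge0$, then $\delta-3w\le\min(\delta,\lambda)$ and $|Q_0|=2(1-\mathrm e^{-\delta})(1+\mathrm e^{\delta-3w})$. In both cases,
$$|Q_0|\le4\delta_1\mathrm e^{\min(\delta,\lambda)}.\tag{8}$$

Next suppose that $(x-1)(y-1)<0$. If $y<1<x$, then $x-y$ is at least both $x-1$ and $x(1-y)$, so
$$\Lambda(x,y)\ge|x-1|(1-\mathrm e^{-\delta})\mathrm e^{2\delta}.$$
If $x<1<y$, then $y-x$ is at least both $y-1$ and $y(1-x)$, so
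$$\Lambda(x,y)\ge|x-1|(1-\mathrm e^{-\delta})(1+\mathrm e^{2\delta-3w}).$$
Thus
$$\Lambda(x,y)\ge\tfrac12|x-1|\,\delta_1\mathrm e^{(\delta-2w)_+}\qquad\text{if }(x-1)(y-1)<0.\tag{9}$$

**Step 3: The polynomial.** Let $\varphi(z)=(1+z/t)^t$ for $z\ge0$. We use three elementary facts:

- $\varphi(z+z')\le\varphi(z)\varphi(z')$;
- $\varphi(z)\le\mathrm e^z$;
- $\mathrm e^z/\varphi(z)$ is nondecreasing.

Define
$$Q(\Delta)=M\Delta\big(1+(\Delta/t)^{t-1}\big),\qquad M=2^{t+2}\mathrm e^\lambda/\varphi(\lambda).$$
Because $t$ is odd, $Q(\Delta)$ has the sign of $y-1$, as does $Q_0$. The inequalities $\delta/t\le\delta_1(1+\delta/t)\le2\delta$ and $\max(1,\delta/t)\le1+\delta/t\le2\max(1,\delta/t)$ give
$$2^{-t}M\delta_1\varphi(\delta)\le|Q(\Delta)|\le2tM\delta_1\varphi(\delta).\tag{10}$$
The left side is $4\delta_1\varphi(\delta)\mathrm e^\lambda/\varphi(\lambda)\ge4\delta_1\mathrm e^{\min(\delta,\lambda)}$. By (8), $|Q|\ge|Q_0|$.

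Set $A'=1+4tM\varphi(2w)$. If $(x-1)(y-1)\ge0$, then $(x-1)Q_0\le(x-1)Q$. Hence (7) gives (6) with $A'$ in place of $A_t$.

If $(x-1)(y-1)<0$, then (7) gives $\Lambda(x,1)\le\Lambda(x,y)$. Since $\varphi(\delta)\le\varphi(2w)\mathrm e^{(\delta-2w)_+}$, inequalities (9) and (10) give $|(x-1)Q|\le(A'-1)\Lambda(x,y)$. Again (6) holds with $A'$.

**Step 4: Constants.** We have $1/\varphi(\lambda)\le\varphi(w)/\varphi(L)$, $\varphi(w)\le2^t\mathrm e^{w/2}$, and $\varphi(2w)\le4^t\mathrm e^{w/2}$. Therefore
$$A'\le1+16t\,16^t\frac{\mathrm e^L}{\varphi(L)}\le17t\,16^t\frac{\mathrm e^L}{\varphi(L)}\le\frac1\eta\left(\frac{272t}{L}\right)^t=A_t.$$
Finally, $M\le2^{t+2}/\eta$ and $\mathrm e^{2w}/(1-v)\le2/\eta^2$. For every $v$, the absolute coefficients of $q_v$ are thus at most those of $2^{t+3}\eta^{-3}\big((u+L)+(u+L)^t\big)$. Evaluating at $u=R$ gives the coefficient bound. ∎

## D Proof of Theorem 4.1

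Set $k=\lceil8L^2/t\rceil$ and $W=(14L/t)^t$. Since $1\le t\le L/10$, we have
$$L\ge10,\qquad80L\le k\le9L^2/t,\qquad W\le140^{L/10}\le\mathrm e^{L/2}.$$
Let $U$ denote the uniform distribution on a sign cube, $\mathbf 1$ the all-ones vector, and $\chi_T(x)=\prod_{j\in T}x_j$. We use the following lemma, which is proved in Appendix D.3.

**Lemma D.1.** There is a probability density $r$ with respect to $U$ on $\{\pm1\}^k$ such that:

1. $\mathbb E_U[r\chi_T]=0$ for $1\le|T|\le t$;
2. $1/2\le r(x)\le3/2$ for $x\ne\mathbf 1$;
3. $m:=2^{-k}r(\mathbf 1)\ge1/(2W)$.

Since $\mathrm e^{-L}/2\le\eta\le\mathrm e^{-L}$, it follows that
$$m\ge\mathrm e^{-L/2}/2\ge8\eta,\qquad\eta\,r(\mathbf 1)\ge8\eta^22^k\ge1.\tag{11}$$

### D.1 Construction

For a $k$-subset $S$ of $\{1,\dots,p\}$, write $r=r(x_S)$. Define $P_S$ by the following densities in $x\in\{\pm1\}^p$ with respect to $U$.

| $(D,Y)$ | $(0,0)$ | $(1,0)$ | $(1,1)$ |
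|---|---|---|---|
| Density | $(1-\eta)r/2$ | $1/2$ | $\eta r/2$ |

Define $P_\varnothing$ in the same way with $r\equiv1$. In either case, $X$ has density $(1+r)/2$, and
$$e_0=\frac{1+\eta r}{1+r},\qquad\mu_0(1,x)=\frac{\eta r}{1+\eta r},\qquad\mu_0(0,x)=0.$$
Under $P_S$, (11) gives $e_0\in[\eta,2\eta]$ on $\{x_S=\mathbf 1\}$. Elsewhere, and under $P_\varnothing$, we have $e_0\in[1/4,3/4]$. Thus Assumption 1.1 holds.

**Approximation error.** Let $\sigma(-L')$ be the value of $e_0$ on $\{x_S=\mathbf 1\}$, so that $0<L'\le L$. Take $\beta_j=-L'/k$ for $j\in S$, and $\beta_j=0$ otherwise. Then $\beta\in\mathcal B$, and $h_\beta=h_0$ on $\{x_S=\mathbf 1\}$. Elsewhere the density of $X$ is at most $5/4$. By (3) and $\cosh z\le\mathrm e^{z^2/2}$,
$$\mathrm{opt}\le\frac{45}{4}\,\mathbb E_U\mathrm e^{2|\beta^\top X|}\le\frac{45}{2}\mathrm e^{2L^2/k}\le\frac{45}{2}\mathrm e^{t/4}\le30^t.$$
Under $P_\varnothing$, the choice $\beta=0$ gives $\mathrm{opt}\le9$.

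**Pilot error.** Under every $P_S$ and under $P_\varnothing$,
$$\|\mu_0\|^2=\mathbb E_U\left[\frac{\eta^2r^2}{2(1+\eta r)}\right]\le\frac{\eta m}{2}+\frac{9\eta^2}{8}\le\eta m.$$

**Separation.** Under $P_S$, the set $\{x_S=\mathbf 1\}$ has probability at least $m/2$, and $\mu_0(1,x)\ge1/2$ on it. Hence $\tau_0(P_S)\ge m/4$. In contrast, $\tau_0(P_\varnothing)\le\eta\le m/8$.

The hypothesis on $A$ implies
$$A\,30^t\eta\le\frac{(420\cdot10^{-6})^t}{W}\le\frac1{2048W}\le\frac m{1024}.$$
Also, $\varepsilon=\eta^2/16\le m^2/1024$. Under each of these distributions, (2) therefore gives $(\widehat\tau-\tau_0)^2\le m^2/512$, so $|\widehat\tau-\tau_0|<m/16$. No output can satisfy (2) for both $P_S$ and $P_\varnothing$.

### D.2 Indistinguishability

For a query $\phi$, let
$$\psi(x)=\frac{(1-\eta)\phi(x,0,0)+\eta\,\phi(x,1,1)}{2},\qquad\widehat\psi(T)=\mathbb E_U[\psi\chi_T].$$
Since $|\psi|\le1/2$, Parseval's identity gives $\sum_T\widehat\psi(T)^2\le1/4$. Put
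$$G_S=\mathbb E_{P_S}\phi-\mathbb E_{P_\varnothing}\phi=\mathbb E_U[(r(X_S)-1)\psi(X)].$$
The Fourier coefficients of a density have absolute value at most one. Lemma D.1 therefore yields
$$|G_S|\le\sum_{j>t}\ \sum_{T\subseteq S,\,|T|=j}|\widehat\psi(T)|.$$

Draw $S$ uniformly at random. A fixed set of size $j$ lies in $S$ with probability at most $(k/p)^j$. Each inner sum has at most $k^j$ terms. By Cauchy–Schwarz, its second moment is at most $(k^2/p)^j/4$. Since $p\ge4k^2$, Minkowski's inequality gives
$$(\mathbb E_SG_S^2)^{1/2}\le\frac12\sum_{j>t}(k^2/p)^{j/2}\le(k^2/p)^{(t+1)/2}.$$

Run the estimator with the exact $P_\varnothing$ expectations as answers. These queries do not depend on $S$. By Markov's inequality and a union bound, some answer is invalid for $P_S$ with probability at most $N\zeta^{-2}(k^2/p)^{t+1}$.

Suppose that $N/\zeta^2<\frac13(p/k^2)^{t+1}$. Then, for some fixed $S$, this probability is below $1/3$. For that $P_S$, answer each query with its $P_\varnothing$ expectation whenever this is valid, and with its true expectation otherwise.

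With the same internal randomness, the two runs differ with probability below $1/3$. Each run violates (2) with probability at most $1/3$. With positive probability, one output therefore satisfies (2) for both distributions. This contradicts Appendix D.1. Since $k\le9L^2$, the theorem follows. ∎

### D.3 Proof of Lemma D.1

Let $f$ have degree at most $t$. By Cauchy–Schwarz on its Fourier coefficients and Proposition A.1,
$$|f(\mathbf 1)|\le\Big(\sum_{j\le t}\binom kj\Big)^{1/2}(\mathbb E_Uf^2)^{1/2}\le(\mathrm ek/t)^{t/2}\mathrm e^t\,\mathbb E_U|f|\le W\,\mathbb E_U|f|.$$
The last step uses $k\le9L^2/t$ and $3\mathrm e^{3/2}<14$.

By the Hahn–Banach theorem in $L_1(U)$, there is a function $g$ with $|g|\le W$ and $\mathbb E_U[gf]=f(\mathbf 1)$ for all such $f$. Set
$$r(x)=1+\frac{2^k\,\mathbb 1[x=\mathbf 1]-g(x)}{2W}.$$
Then $r-1$ is orthogonal to every polynomial of degree at most $t$, including the constants. Nonnegativity and properties 2 and 3 follow from $|g|\le W$. ∎

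## E Proof of Theorem 4.3

Choose an integer $J\ge\max(15,k_0)$ such that
$$(a+1)(2+\sqrt J\log J)\le\kappa J.\tag{12}$$
Put $s=\lceil\log L\rceil$ and $k=Js\le2J\log L$. Since $4^k\le L^{3J}$, we can choose $\eta_a$ so that $\eta\le4^{-k}/8$ whenever $\eta\le\eta_a$. Set $C_a=7J$.

We use the following lemma. Its construction is of the type used by Kahn et al. (1996).

**Lemma E.1.** There is a polynomial $\pi$ with $\pi(0)=1$, $|\pi(j)|\le1/L$ for $j=1,\dots,k$, and $\deg\pi\le s(2+\sqrt J\log J)$.

### E.1 Reduction

Suppose that an estimator with running time $O(p^a)$ has factor $A=\eta^{-1}L^{-7J}$. We use it to solve sparse parity with sparsity $k$ and noise rate $\nu=\eta$. Transform each pair $(\xi,B)$ as follows, using independent coins.

1. If $\xi_j=-1$, set $Z_j=1$. Otherwise, draw $Z_j\sim\mathrm{Bernoulli}(1/2)$.
2. Let $X$ list all multilinear monomials in $Z$ of degree at most $\deg\pi$. Then $X$ determines $Z$, and $p\le(K+1)^{\deg\pi}$.
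3. Draw $Y\sim\mathrm{Bernoulli}(\eta)$, and set $D=\max(Y,\mathbb 1[B=-1])$.

Under both hypotheses,
$$e_0=\eta+(1-\eta)P(B=-1\mid Z),\qquad\mu_0(1,X)=\eta/e_0,\qquad\mu_0(0,X)=0.$$
In addition, $\|\mu_0\|^2\le\mathbb EY^2=\eta$.

**Null.** Here $e_0=(1+\eta)/2$. Thus $\mathrm{opt}\le9$ by (3), and $\tau_0\le2\eta\le4^{-k}/4$.

**Alternative.** We have
$$P(Z_j=0)=1/4,\qquad\mathbb E[\xi_j\mid Z_j=0]=1,\qquad\mathbb E[\xi_j\mid Z_j=1]=-1/3.$$
With $H=\sum_{j\in S}Z_j$, independence across coordinates gives
$$P(B=-1\mid Z)=\frac{1-(1-2\eta)(-1/3)^H}{2}.$$
If $H\ge1$, then $e_0\in[1/4,3/4]$. If $H=0$, then $e_0=\eta(2-\eta)=\sigma(-L')$ for some $L'\in(0,L]$. Hence Assumption 1.1 holds, and
$$\tau_0\ge\tfrac12P(H=0)=4^{-k}/2.$$

The function $-L'\pi(H)$ equals $\beta^\top X$ for a vector $\beta$ whose $\ell_1$ norm does not depend on $K$ or $S$. Let $R\ge1$ be a fixed upper bound on this norm. On $\{H=0\}$, $\beta^\top X$ equals the true logit, and elsewhere $|\beta^\top X|\le1$. Thus $\beta\in\mathcal B$, and (3) gives $\mathrm{opt}\le9\mathrm e^2<67$.

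**The test.** Run the estimator with $\bar\mu=0$ and $\varepsilon=16^{-k}/256$. Since $16^k\le L^{6J}$ and $L^J\ge3^{15}>67\cdot256$, under both hypotheses
$$A\cdot\mathrm{opt}\cdot\|\mu_0\|^2\le67L^{-7J}\le16^{-k}/256.$$
By (2), $|\widehat\tau-\tau_0|<4^{-k}/8$ with probability at least $2/3$. Declaring the alternative when $\widehat\tau>3\cdot4^{-k}/8$ is therefore correct with probability at least $2/3$.

The parameters $\eta,k,R,\varepsilon$ are fixed as $K\to\infty$. Each observation takes time $O(p)$ to generate. By (12), the total time is
$$O(p^{a+1})=O\big(K^{(a+1)\deg\pi}\big)=O(K^{\kappa k}).$$
This contradicts Assumption 4.1. ∎

### E.2 Proof of Lemma E.1

Let $\mathsf T$ be the Chebyshev polynomial of the first kind of degree $s'=s\lceil\sqrt J\log J\rceil$. Define
$$\pi(z)=\prod_{i=1}^{s-1}\left(1-\frac zi\right)\cdot\frac{\mathsf T\big((k+s-2z)/(k-s)\big)}{\mathsf T\big((k+s)/(k-s)\big)}.$$
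Its degree is $s-1+s'\le s(2+\sqrt J\log J)$. It equals one at $0$ and vanishes at $1,\dots,s-1$.

For an integer $j\in[s,k]$, the product has absolute value $\binom{j-1}{s-1}\le\binom ks\le(\mathrm eJ)^s$. The numerator has absolute value at most one, because its argument lies in $[-1,1]$. The denominator satisfies
$$\mathsf T\left(\frac{J+1}{J-1}\right)\ge\frac12\left(\frac{\sqrt J+1}{\sqrt J-1}\right)^{s'}\ge\frac12\mathrm e^{2s'/\sqrt J}\ge\frac12J^{2s}.$$
Since $J\ge15>2\mathrm e^2$, we conclude that $|\pi(j)|\le2(\mathrm e/J)^s\le\mathrm e^{-s}\le1/L$. ∎
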